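# When Does Frequency-Aware Truncation Converge? A Sharp Threshold for Sparse Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-aware truncation penalizes each feature by the $L_p$ norm of its own past updates, so the learner determines its own regularizer. We ask what it learns from an i.i.d. least-squares stream. With the original learning rates, the limit ignores frequency if $p\le2$ and has a random penalty if $p>2$. For $1\le p\le2$, a balanced truncation rate avoids both effects, and we find its sharp convergence threshold. Let $\lambda$ be the regularization parameter and $\kappa$ a condition number of the features. If $\lambda^2\kappa<1$, the weights converge almost surely to the unique self-consistent Lasso solution. Arbitrarily close to this threshold, there is a four-feature problem on which one feature is almost surely discarded and readmitted forever. Computing a self-consistent solution becomes PPAD-hard at the same threshold. In general it is hard even when the penalties may be wrong by an exponential factor. For $p=2$, the hardness applies to the iterated penalty loadings of the heteroskedastic Lasso.

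**Keywords:** Online Learning, $L_1$-regularization, Feature Frequency, Stochastic Approximation, Penalty Loadings, PPAD.

## 1 Introduction

Sparse online learning alternates a gradient step with a step that shrinks the weights toward zero [8, 9]. When all features are shrunk equally, a rare feature can lose its weight between two occurrences. Oiwa, Matsushima and Nakagawa [11] therefore made the shrinkage of each feature proportional to the $L_p$ norm of its earlier updates. They named the algorithm SGFT and gave an $O(\sqrt T)$ regret bound.

That bound compares the learner with a fixed vector under penalties generated by the learner itself. It does not say which features are finally selected, or whether the selection settles. The question is delicate because of a feedback loop: truncating one feature changes the residuals, and the residuals change the penalties of the other features.

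In this paper, we study this loop for the squared loss on a stationary stream. We first identify the limits under the original learning rates. We then turn to the only order of truncation rate at which an uncapped penalty with $p\le2$ neither vanishes nor diverges. There, one inequality, $\lambda^2\kappa<1$, guarantees convergence. Our main result is that the constant 1 cannot be increased, either for the convergence of SGFT or, unless PPAD is tractable, for the efficient computation of its equilibria by any algorithm. Both statements come from one construction, in which pairs of correlated features transmit signals through their penalties.

Section 2 gives the setting and related works. Section 3 presents the results on convergence and the construction. Section 4 treats computational hardness, and section 5 concludes. All proofs are in the Appendix.

## 2 Sparse Online Learning on a Stationary Stream

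### 2.1 Problem Setting

The examples $\xi_t=(x_t,y_t)\in\mathbf R^d\times\mathbf R$ are i.i.d. and bounded. We write $a^{(j)}$ for an entry of a vector and $\|a\|$ for its Euclidean norm. Powers and absolute values of vectors are taken entrywise. Table 1 lists the remaining notation. We always assume $\mu>0$ and $p\ge1$.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $L(w)$ | expected loss $\frac12E(y-\langle w,x\rangle)^2$ |
| $g(w,\xi)$ | gradient $(\langle w,x\rangle-y)x$ on one example |
| $M,\ \mu$ | $E[xx^\top]$ and its least eigenvalue |
| $\lVert v\rVert_M$ | $(v^\top Mv)^{1/2}$ |
| $\sigma(w)$ | vector of gradient sizes $(E\lvert g(w,\xi)\rvert^p)^{1/p}$ |
| $W(\pi)$ | minimizer of $L(w)+\sum_j\pi^{(j)}\lvert w^{(j)}\rvert$, for $\pi\ge0$ |

Let $w_1=0$, $\eta_t=c/\sqrt t$ and $g_t=g(w_t,\xi_t)$. The SGFT update [11, eq. (6)] is

$$w_{t+1}^{(j)}=\mathrm{sign}\big(w_t^{(j)}-\eta_tg_t^{(j)}\big)\Big[\big|w_t^{(j)}-\eta_tg_t^{(j)}\big|-\eta_t\pi_t^{(j)}\Big]_+,\tag{1}$$

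where

$$\pi_t=\lambda\frac{\eta_{t+1/2}}{\eta_t}h_t,\qquad h_t=\Big(\sum_{s\le t}|\eta_sg_s|^p\Big)^{1/p}.$$

We consider two choices of the truncation rate $\eta_{t+1/2}$.

- The *original rate* is $\eta_{t+1/2}=\eta_t$. As in [11], the entries of $h_t$ are then capped at a constant $V$ if $p\le2$.
- The *balanced rate* is $\eta_{t+1/2}=\eta_t/N_t$, where $N_t=(\sum_{s\le t}\eta_s^p)^{1/p}$. No cap is used.

We call $w$ an *equilibrium* if it is the Lasso solution for its own gradient sizes:

$$w=T(w):=W(\lambda\sigma(w)).\tag{2}$$

The map $T$ is continuous, and its range is bounded because $L(W(\pi))\le L(0)$. Thus an equilibrium exists by Brouwer's theorem. Our condition number is

$$\kappa=\frac1\mu\,\sup_{v\ne0}\frac{\sum_j\big(E|x^{(j)}\langle v,x\rangle|^p\big)^{2/p}}{\|v\|_M^2}.\tag{3}$$

It does not depend on the labels. For $p=2$, it is the usual condition number $R^2/\mu$ of least-squares stochastic gradient descent, where $R^2$ is the least constant with $E[\|x\|^2xx^\top]\preceq R^2M$ [3].

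### 2.2 Related Works

Oiwa et al. extended their penalty to dual averaging, again with regret bounds [12]. Ma and Zheng [10] adapted truncation to the amount of information in each feature. We know of no earlier description of the limit of SGFT.

For $p=2$ and an empirical distribution, $\sigma$ is the vector of penalty loadings of Belloni, Chen, Chernozhukov and Hansen [4]. Their procedure alternates between fitting the model and recomputing the loadings. It can use Lasso or post-Lasso residuals [1], and with Lasso residuals its fixed points are exactly (2). Their statistical guarantees hold after a bounded number of iterations and do not require a fixed point. When one residual scale is shared by all features, self-consistency is a convex problem [15]. We show that one scale per feature makes it intractable.

The closest results concern performative prediction, where the data distribution responds to the model. Perdomo et al. [14] proved that retraining converges below a contraction threshold, and the first step of Theorem 1 is their argument. Anagnostides et al. [2] proved PPAD-hardness just above that threshold by damping a hard map, an idea that we borrow. Their reduction writes the hard map into the response of the distribution. Here the distribution is fixed and the feedback is prescribed by (2), so the hard map must be produced by an ordinary regression dataset. Wang and Ning [16] show that a state-dependent second moment can cause persistent rotation along the kernel of the Hessian in continuous-time AdamW. Our example has a positive definite Hessian and concerns the stochastic iterates.

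We use the two-time-scale viewpoint of Borkar [6] and the limit set theorem of Benaïm [5]. Avoidance of unstable points by stochastic algorithms goes back to Pemantle [13]; we prove the special case that we need. Our reduction starts from Pure-Circuit and uses threshold gadgets in the style of Deligkas et al. [7].

## 3 Limits of Frequency-Aware Truncation

If the penalty changes slowly, the weights follow the corresponding Lasso solution.

**Lemma 1.** *In (1), let $\pi_t\ge0$ be any function of $\xi_1,\dots,\xi_t$. Almost surely, $\limsup\|w_t\|$ is at most a deterministic constant. Almost surely on the event $\|\pi_t-\pi_{t-1}\|=o(\eta_t)$, we have $w_t-W(\pi_{t-1})\to0$.*

For $p\le2$, we have $N_t\to\infty$. Put $\gamma_t=(\eta_t/N_t)^p\le1/t$. By the boundedness in Lemma 1, the martingale $\sum_t\gamma_t(|g_t|^p-\sigma(w_t)^p)$ converges almost surely. Kronecker's lemma then gives

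$$(h_t/N_t)^p=\sum_{s\le t}\omega_{t,s}\,\sigma(w_s)^p+o(1),\qquad\omega_{t,s}=(\eta_s/N_t)^p.\tag{4}$$

### 3.1 The Original Rate

**Proposition 1.** *With the original rate, the following hold.*

*(a) If $p\le2$ and $\inf_w\sigma^{(j)}(w)>0$ for all $j$, then $w_t\to W(\lambda V,\dots,\lambda V)$ almost surely.*

*(b) If $p>2$, then almost surely $h_t$ has a finite limit $h_\infty$, and $w_t\to W(\lambda h_\infty)$.*

*(c) In case (b), let $d=1$, $x=y\sim\mathrm{Bernoulli}(q)$, $c\le1$ and $\lambda=\ell\sqrt q$. As $q\to0$, the limiting weight converges in law to $[1-c\ell S^{1/p}]_+$, where $S$ is the positive stable variable with $Ee^{-uS}=\exp(-\Gamma(1-2/p)u^{2/p})$.*

Thus, for $p\le2$ the limit is the ordinary Lasso. For $p>2$, the survival of a rare and perfectly predictive feature remains a matter of chance after infinitely many examples.

### 3.2 The Balanced Rate

From now on, $1\le p\le2$. Under the hypothesis of Proposition 1(a), equation (4) shows that $h_t^{(j)}$ has order $N_t$. An uncapped penalty therefore stays bounded above and away from zero only if $\eta_{t+1/2}$ has order $\eta_t/N_t$.

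With the balanced rate, the vector $H_t=\pi_t^p$ satisfies

$$H_t=H_{t-1}+\gamma_t(\lambda^p|g_t|^p-H_{t-1}).\tag{5}$$

Hence $\|\pi_t-\pi_{t-1}\|=O(\gamma_t^{1/p})=o(\eta_t)$, and Lemma 1 applies. The mean field of (5) is

$$F(H)=\lambda^p\sigma\big(W(H^{1/p})\big)^p-H.\tag{6}$$

Its zeros correspond to the equilibria.

**Theorem 1.** *If $\lambda^2\kappa<1$, then $T$ is a contraction in $\|\cdot\|_M$ with factor $\lambda\sqrt\kappa$. There is exactly one equilibrium, and SGFT with the balanced rate converges to it almost surely.*

The same proof allows $\kappa$ to be computed after any positive rescaling of the features. For example, for $p=2$ and mutually exclusive binary features, the condition becomes that every frequency exceeds $\lambda^2$.

**Theorem 2.** *Let $\varepsilon>0$. For every sufficiently small $\lambda>0$, there is a distribution with four features and at most 16 support points such that $\mu>0$, $\lambda^2\kappa<1+\varepsilon$, the equilibrium is unique, and the following holds. For every $c>0$, SGFT with the balanced rate almost surely satisfies*

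$$w_t^{(1)}=0\ \text{ infinitely often},\qquad w_t^{(1)}>1/5\ \text{ infinitely often}.$$

### 3.3 Networks of Feature Pairs

We now describe the construction. A *network* consists of finitely many nodes and terms. Term $i$ has a source node $k(i)$, a target node $j(i)$, a weight $\nu_i>0$ and an offset $b_i\in[-1,1]$. The source and target may coincide. The network defines the functions

$$\Pi_j(r)=\sum_{i:\,j(i)=j}\nu_i\,|r_{k(i)}-b_i|^p.\tag{7}$$

We say that it has *load* $m\ge1$ if two conditions hold at every node. First, the total weight $n_j$ of the terms with target $j$ lies in $[1/2,m]$. Second, the total weight of the terms with source $j$ is at most $m$, where terms with nonzero offset count twice.

Give node $j$ two features, $(j,+)$ and $(j,-)$, and put

$$r_j=1-\tfrac12\big(w^{(j,+)}+w^{(j,-)}\big),\qquad\delta_j=\tfrac12\big(w^{(j,+)}-w^{(j,-)}\big).$$

An example is determined by its residual $y-\langle w,x\rangle$ as an affine function of $w$. Fix $A\ge2m$, and fix $Z$ larger than $m$ times the number of nodes. Table 2 defines the examples, and their probabilities are their masses divided by $Z$. The *source* of an example is the node whose $r$ appears in its residual. Its *target*, if any, is the node whose $\delta$ appears.

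**Table 2.** The dataset of a network

| Included for | Residual | Mass |
|---|---|---|
| each term $i$ and each sign | $r_{k(i)}-b_i\pm A\delta_{j(i)}$ | $\nu_i/2$ |
| each term with $b_i\ne0$ | $r_{k(i)}+b_i$ | $\nu_i$ |
| each node $k$ | $r_k$ | brings the mass with source $k$ to $m$ |
| the null example $(0,0)$ | $0$ | brings the total mass to $Z$ |

Set $\lambda=mZ^{1/p-1}/A$. We rescale penalties and gradient sizes as $\rho=(2Z/m)\pi$ and $\hat\sigma=(2Z/m)\lambda\sigma$. The equation $\pi=\lambda\sigma$ then reads $\rho=\hat\sigma$.

**Lemma 2.** *This dataset has $\mu>0$ and $\lambda^2\kappa\le m^2(1+1/A)^2$. For every $\pi\ge0$, the point $w=W(\pi)$ satisfies $r_j\in[0,1]$ and*

$$\min\big(1,\rho^{(j,+)},\rho^{(j,-)}\big)\le r_j\le\max\big(\rho^{(j,+)},\rho^{(j,-)}\big),\tag{8}$$

$$A^2|\delta_j|\le m\min\big(2,\,|\rho^{(j,+)}-\rho^{(j,-)}|\big),\tag{9}$$

$$\big|\hat\sigma^{(j,\pm)}(w)^p-\Pi_j(r)\big|\le50m^3/A.\tag{10}$$

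The expected loss of this dataset separates over the nodes. The nodes interact only through their penalties, and by (10) this interaction can follow any directed network.

## 4 Hardness of Self-Consistent Penalties

One may hope to find an equilibrium by a different algorithm, or to settle for rough self-consistency. For $C\ge1$, we call $w$ a *$C$-equilibrium* if $w=W(\pi)$ for some $\pi$ with

$$C^{-1}\lambda\sigma(w)\le\pi\le C\lambda\sigma(w).$$

The input of the search problem is a rational $\lambda$ and a finitely supported rational distribution with $\mu>0$.

**Theorem 3.** *Fix a rational $p\in[1,2]$.*

*(a) For every $\varepsilon>0$, there is $C>1$ such that finding a $C$-equilibrium is PPAD-hard on inputs with $\lambda^2\kappa<1+\varepsilon$.*

*(b) For every constant $C>1$, finding a $C$-equilibrium is PPAD-hard.*

*(c) For every fixed positive integer $k$, the problem is PPAD-hard for $C=2^{d^k}$.*

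*In all cases, each example has at most four nonzero features. In (a) and (b), the distribution is uniform on a list of $O(d)$ examples with bounded entries.*

Take $p=2$. Unless PPAD problems can be solved in polynomial time, no polynomial-time procedure can always fit a Lasso whose loadings agree with its own residuals, even within the factors in (b) and (c). Below the threshold, plain iteration of the loadings converges geometrically by Theorem 1.

## 5 Conclusion

We identified the limits of SGFT under its original rates. For the balanced rate, we showed that $\lambda^2\kappa=1$ separates guaranteed convergence from perpetual reselection and computational hardness.

The threshold is sharp in the worst-case sense, and a particular dataset may behave well above it. The oscillation is slow, since the clock $\sum_{s\le t}\gamma_s$ of (5) grows like $\log t$ for $p<2$ and like $\log\log t$ for $p=2$. The boundary case $\lambda^2\kappa=1$ remains open, as does the corresponding threshold for the hinge loss.

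## Appendix

Let $u=W(\pi)-W(\pi')$. Adding the strong convexity inequalities at the two minimizers gives $\|u\|_M^2\le\sum_j|\pi^{(j)}-\pi'^{(j)}||u^{(j)}|$. Therefore

$$\|W(\pi)-W(\pi')\|_M\le\mu^{-1/2}\|\pi-\pi'\|.\tag{11}$$

The *window* starting at $t$ is the shortest interval $[t,t')$ with $\sum_{t\le s<t'}\eta_s\ge1$. Note that $t'/t\to1$.

### Proof of Lemma 1

Let $\zeta_t$ be martingale differences, bounded in absolute value by a predictable sequence that is almost surely bounded. We claim that for every $\epsilon>0$, almost surely,

$$\limsup_{n\to\infty}\ \sup_{t\ge n}\sum_{s=n}^t\eta_s(\zeta_s-\epsilon)\le0.\tag{12}$$

By localization, we may assume $|\zeta_s|\le B$ for a constant $B$. Put $a_n=2\epsilon/(B^2\eta_n)$. By Hoeffding's lemma, the exponential of $a_n$ times the sum is a supermartingale in $t$. The supremum thus exceeds $u>0$ with probability at most $e^{-a_nu}$. This is summable in $n$, which proves (12). Applying it to $\pm\zeta_t$ also shows that the partial sums of $\eta_s\zeta_s$ over a window tend to zero.

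We use the following consequence. Suppose that $U_t\ge0$ and $U_{t+1}\le U_t+o(1)$. Suppose also that, for large $t$, $U_t\ge a$ implies $U_{t+1}\le U_t+\eta_t(\zeta_t-2\epsilon)$. Then $\limsup U_t\le a$. Indeed, (12) and $\sum\eta_t=\infty$ force infinitely many returns below $a$, and (12) bounds the overshoot of late excursions by $o(1)$.

First take $U_t=\log(1+\|w_t\|^2)$. Truncation does not increase the norm, so

$$U_{t+1}\le U_t-2\eta_t\frac{\langle w_t,g_t\rangle}{1+\|w_t\|^2}+O(\eta_t^2).$$

The quotient is bounded. Its conditional mean is at least $\mu/2$ when $\|w_t\|$ exceeds a constant. This proves the first assertion.

Next put $e_t=w_t-W(\pi_{t-1})$. Truncation is nonexpansive, and $W(\pi_t)$ is fixed by the exact gradient step followed by truncation. By (11), on the stated event,

$$\|e_{t+1}\|\le\|e_t-\eta_t(Me_t+g_t-\nabla L(w_t))\|+o(\eta_t).$$

The sequence $e_t$ is bounded. With $\zeta_t=-2\langle e_t,g_t-\nabla L(w_t)\rangle$, we obtain

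$$\|e_{t+1}\|^2\le(1-2\mu\eta_t)\|e_t\|^2+\eta_t\zeta_t+o(\eta_t).$$

Apply the consequence above to $U_t=\|e_t\|^2$ for every $a>0$. ∎

### Proof of Proposition 1

(a) By (4), every entry of $h_t$ tends to infinity. The capped penalty is eventually constant, and Lemma 1 applies.

(b) The gradients are almost surely bounded and $\sum\eta_t^p<\infty$, so $h_t$ converges. Each entry is either always zero or eventually bounded away from zero. Its increments are thus $O(\eta_t^p)$, and Lemma 1 applies.

(c) Here $w_t\in[0,1]$ and $W(\lambda h_\infty)=[1-\ell h_\infty/\sqrt q]_+$. If the feature occurs at times $t_1<t_2<\cdots$, then

$$(h_\infty/\sqrt q)^p=c^p\sum_k(qt_k)^{-p/2}(1-w_{t_k})^p.$$

Let $E_i$ be independent standard exponentials, $P_k=\sum_{i\le k}E_i$ and $q'=-\log(1-q)$. Realize the times as $t_k=\sum_{i\le k}\lceil E_i/q'\rceil$. Then $q't_k\ge P_k$. As $q\to0$, we have $qt_k\to P_k$ and $w_{t_k}\le ck/\sqrt{t_1}\to0$. By dominated convergence, the sum tends to $S=\sum_kP_k^{-p/2}$. The Laplace functional of the Poisson process gives the stated transform. ∎

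### Proof of Theorem 1

The triangle inequality and (3) give

$$\|\sigma(w)-\sigma(w')\|\le\sqrt{\mu\kappa}\,\|w-w'\|_M.$$

Together with (11), this proves the contraction. Let $w^*$ be its fixed point and $\Delta=\limsup\|w_t-w^*\|_M$, which is finite by Lemma 1. We use (4), the triangle inequality for the weighted $p$-norm, and the fact that a $p$-mean is at most a quadratic mean. They give

$$\|\pi_t-\lambda\sigma(w^*)\|^2\le\lambda^2\sum_{s\le t}\omega_{t,s}\|\sigma(w_s)-\sigma(w^*)\|^2+o(1).$$

Since $\omega_{t,s}\to0$ for fixed $s$, the upper limit is at most $\lambda^2\mu\kappa\Delta^2$. Lemma 1 and (11) yield $\Delta\le\lambda\sqrt\kappa\,\Delta$, so $\Delta=0$. ∎

### Proof of Lemma 2

In this proof, $\|\cdot\|_p$ is the norm of a function on the examples with respect to the masses. The cross terms in the squared residuals cancel, so

$$ZL(w)=\tfrac12\sum_j(mr_j^2+A^2n_j\delta_j^2)+\text{const}.$$

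The Hessian has eigenvalues $m/2$ and $A^2n_j/2\ge m/2$. Hence $Z\mu=m/2$.

Let $\mathcal S_j$ and $\mathcal T_j$ be the sets of examples with source $j$ and with target $j$. Each has mass at most $m$. Either feature of node $j$ equals $\pm\frac A21_{\mathcal T_j}+\frac121_{\mathcal S_j}$, with a sign that depends on the example. For $f=\langle v,x\rangle$, Hölder's inequality gives

$$\|x^{(j,\pm)}f\|_p\le\tfrac12m^{1/p-1/2}\big(A\|f1_{\mathcal T_j}\|_2+\|f1_{\mathcal S_j}\|_2\big).$$

The sets $\mathcal T_j$ are disjoint, and so are the sets $\mathcal S_j$. The sum of the squares over all features is thus at most $\frac12m^{2/p-1}(A+1)^2\|f\|_2^2$. The powers of $Z$ cancel in $\lambda^2\kappa$, and

$$\lambda^2\kappa\le\frac{m^2}{A^2}\cdot\frac2m\cdot\frac{m^{2/p-1}(A+1)^2}2\le m^2(1+1/A)^2.$$

The Lasso problem separates over the nodes. Drop the index $j$ and put $a=A^2n/m\ge1$. One node minimizes

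$$r^2+a\delta^2+\rho^+|w^+|+\rho^-|w^-|.$$

In the quadratic part, the coefficients of $w^+$, $w^-$ and $w^+w^-$ are nonpositive. Taking absolute values cannot increase the objective, so the unique minimizer has $w^\pm\ge0$.

The optimality conditions give $r\mp a\delta\le\rho^\pm$, with equality if $w^\pm>0$. If $w^\pm=0$, then $r\mp a\delta=1+(a-1)w^\mp/2>0$. Thus both quantities are nonnegative, and $a|\delta|\le r\le1$.

Adding the two conditions gives the upper bound in (8). If $r<1$, the larger weight is positive, and its penalty equals $r-a|\delta|\le r$. This gives the lower bound. If $\delta\ne0$, subtracting the two conditions gives $2a|\delta|\le|\rho^+-\rho^-|$. Since $n\ge1/2$, (9) follows.

Finally, $A|\delta_j|\le2m/A\le1$, so the residual function $f_w$ satisfies $|f_w|\le3$. We have $\hat\sigma^{(j,\pm)}=\|(\pm1_{\mathcal T_j}+A^{-1}1_{\mathcal S_j})f_w\|_p$. Therefore

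$$\big|\hat\sigma^{(j,\pm)}-\Pi_j(r)^{1/p}\big|\le m^{1/p}(A|\delta_j|+3/A)\le5m^2/A.$$

Both quantities on the left are at most $5m$. Taking $p$-th powers gives (10). ∎

### Proof of Theorem 2

We first show that the algorithm escapes from an unstable equilibrium.

**Lemma 3.** *Let the distribution have finite support containing the null example. Let $w^*$ be an equilibrium with positive entries and with nonzero residual on every other example. Put $H^*=(\lambda\sigma(w^*))^p$, and let $J$ be the Jacobian of $F$ at $H^*$. Suppose that $\mathbf R^d=E_+\oplus E_-$, where both subspaces are $J$-invariant, the eigenvalues on $E_+$ have positive real parts, and those on $E_-$ have negative real parts. If $H^*\in E_+$, then $P(H_t\to H^*)=0$.*

*Proof.* The function $\phi(w,\xi)=\lambda^p|g(w,\xi)|^p$ is $C^1$ near $w^*$. Let $G(\xi)$ be its Jacobian at $w^*$, and let $G=EG(\xi)$. The entries of $H^*$ are positive. Let $D$ be the Jacobian of $H\mapsto H^{1/p}$ at $H^*$. Locally $W(\pi)=M^{-1}(E[yx]-\pi)$, so $J=-GM^{-1}D-I$. Define

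$$\psi(\xi)=\phi(w^*,\xi)-GM^{-1}g(w^*,\xi).$$

Since $Eg(w^*,\xi)=-(H^*)^{1/p}=-pDH^*$, we have $E\psi=-(pJ+(p-1)I)H^*$. This is a nonzero vector of $E_+$. Hence $\psi(\bar\xi)$ has a nonzero $E_+$ component for some support point $\bar\xi$.

Choose inner products on $E_+$ and $E_-$ for which $\langle Jz,z\rangle$ is positive definite and negative definite, respectively. Using their norms, put $Q(z)=|z_+|-|z_-|$. Scale the second norm so that $Q(\psi(\bar\xi))>0$. There is $\mu_0>0$ such that, for all small $\tau>0$,

$$Q(z+\tau Jz)\ge Q(z)+\mu_0\tau\|z\|.\tag{13}$$

*Two runs.* Suppose that $P(H_t\to H^*)>0$. For $\epsilon>0$ and $n_0$, let $\mathcal E$ be the event that $(w_t,H_{t-1})\to(w^*,H^*)$ and, for all $t\ge n_0$:

- $(w_t,H_{t-1})$ is within $\epsilon$ of this limit;
- all partial sums of $\eta_s(x_sx_s^\top-M)$ and $\eta_s(G(\xi_s)-G)$ over the window starting at $t$ have norm at most $\epsilon$.

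By Lemma 1 and (12), $P(\mathcal E)>0$ for all large $n_0$. Below, $o(1)$ denotes a quantity that is uniformly small when $\epsilon$ is small and $n_0$ is large.

Let $q_0$ be the least probability of a support point. By Lévy's zero-one law, some history $\xi_1,\dots,\xi_{n-1}$ with $n>n_0$ gives $\mathcal E$ conditional probability above $1-q_0/2$. Each one-step extension then gives it conditional probability above $1/2$. Thus there are two sequences in $\mathcal E$ that differ only at time $n$, where the first has $\bar\xi$ and the second has the null example.

Let $u_t$ and $v_t$ be the differences between their values of $w_t$ and of $H_{t-1}$. All weights are positive, so truncation subtracts $\eta_t\pi_t$. For $t>n$,

$$v_{t+1}=v_t+\gamma_t\big((G(\xi_t)+o(1))u_t-v_t\big),\qquad u_{t+1}=u_t-\eta_t\big(x_tx_t^\top u_t+(D+o(1))v_{t+1}\big).$$

Put $\tau_t=\gamma_t/\eta_t$, which decreases to zero, and define

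$$e_t=u_t+M^{-1}Dv_t,\qquad z_t=v_t+\tau_tGM^{-1}e_t.$$

The differing example gives

$$e_{n+1}=-\eta_n\big(g(w^*,\bar\xi)+o(1)\big),\qquad z_{n+1}=\gamma_n\big(\psi(\bar\xi)+o(1)\big).\tag{14}$$

*One window.* Consider a window $[t,t')$ with $t>n$, and let $S=\|e_t\|+\|z_t\|$. On this window, $\tau_s=\tau_t(1+o(1))$. By Gronwall's inequality, $u_s$ and $v_s$ are $O(S)$. Their increments are $O(\eta_sS)$ and $O(\gamma_sS)$, respectively. Summation by parts therefore lets us replace $x_sx_s^\top$ by $M$ and $G(\xi_s)$ by $G$. Using $Gu_s-v_s=Ge_s+Jv_s$, we obtain

$$e_l=e_t-\sum_{t\le s<l}\eta_sMe_s+o(1)S\qquad(t\le l\le t'),$$

$$v_{t'}=v_t+\tau_t\Big(Jv_t+G\sum_{t\le s<t'}\eta_se_s+o(1)S\Big).$$

The first equation gives $\sum_{t\le s<t'}\eta_se_s=M^{-1}(e_t-e_{t'})+o(1)S$. Hence

$$e_{t'}=\exp(-M)e_t+o(1)S,\qquad z_{t'}=z_t+\tau_t\big(Jz_t+o(1)S\big).\tag{15}$$

Fix $a_0>0$ with $a_0\|g(w^*,\bar\xi)\|<Q(\psi(\bar\xi))$, independently of $\epsilon$ and $n_0$. Put $Y_t=Q(z_t)-a_0\tau_t\|e_t\|$. For small $\epsilon$ and large $n_0$, (14) gives $Y_{n+1}>0$, while (13) and (15) give

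$$Y_{t'}-Y_t\ge\tau_t\big(\mu_0\|z_t\|+a_0(1-e^{-\mu})\|e_t\|-o(1)S\big)\ge0.$$

So $Y_t\ge Y_{n+1}>0$ at the starts of successive windows. But the two runs have the same limit, so $Y_t\to0$. This is a contradiction. ∎

We now prove Theorem 2 in five steps.

**Step 1: the network.** Let $\alpha=(7/4)^p$ and $\beta=6^p-(7/2)^p$. Take two nodes with

$$\Pi_1(r)=(1-\theta)r_1^p+\theta\alpha|r_1-\tfrac12|^p+\theta\beta|r_2-1|^p,$$

$$\Pi_2(r)=(1-\theta s)r_2^p+\theta s\,2^{-p}|r_1+1|^p.$$

Here $s<1/64$ is a positive absolute constant, fixed in Step 4. For $0<\theta\le1/2$, the network has load $m=1+72\theta$, and Table 2 gives at most 16 examples.

Fix $\theta$ with $m^2<1+\varepsilon$, and put $Z=4m$. Small $\lambda$ corresponds to large $A$, and then $\lambda^2\kappa<1+\varepsilon$ by Lemma 2. The first feature is $(1,+)$. We use the coordinates $R=\rho^p$, a constant multiple of $H$, and keep the name $F$ for the field (6) in these coordinates.

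**Step 2: reduction to a plane.** Both $\Pi_j$ are positive on $[0,1]^2$. By (10), for large $A$ the values of $\hat\sigma(W(\cdot))^p$ lie in a fixed compact box in the interior of $\mathcal B=[l,l']^4$. Here $0<l<1/2$ and $l'>1$ do not depend on $A$. On $\mathcal B$, the field $F$ is Lipschitz and points inward. By (4) and Lemma 1, $R_t$ eventually lies in $\mathcal B$, and

$$R_t=R_{t-1}+\gamma_t\big(F(R_{t-1})+\zeta_t+o(1)\big).$$

In this recursion $\gamma_t\to0$, $\sum\gamma_t=\infty$, and $\sum\gamma_t\zeta_t$ converges. The set $\Omega$ of limit points of a bounded sequence of this form is compact and invariant, in both time directions, under the flow of $F$ [5, Proposition 4.1 and Theorem 5.7].

Exchanging the two features of node $j$ preserves the distribution. Exchanging their weights changes each residual by at most $2A|\delta_j|$. By (9), at $w=W(\pi)$ with $R\in\mathcal B$,

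$$\big|(\hat\sigma^{(j,+)})^p-(\hat\sigma^{(j,-)})^p\big|=O(A|\delta_j|)=O(1/A)\,|R^{(j,+)}-R^{(j,-)}|.$$

For large $A$, the difference $R^{(j,+)}-R^{(j,-)}$ therefore decays along the flow at exponential rate at least $1/2$. Hence $\Omega$ and all zeros of $F$ lie in the invariant plane $R^{(j,+)}=R^{(j,-)}=:R_j$, $j=1,2$.

On this plane, $\delta=0$ and $r_j=\min(1,R_j^{1/p})$ by (8) and (9). Each entry of $\hat\sigma^p$ is a linear combination of the fixed functions $|r_k\pm b_i|^p$ and $r_k^p$. As $A\to\infty$, its coefficients tend to those of $\Pi_j$. Thus $F$ tends to $F^0(R)=\Pi(r)-R$ uniformly and in Lipschitz seminorm on $[l,l']^2$. The convergence is in $C^1$ near points with $r\in(1/2,1)^2$.

**Step 3: the only zero is a source.** Let $F^0(R)=0$. Since $\Pi_2\le1$, we have $R_2=r_2^p$, and hence $r_2=(1+r_1)/2$. If $R_1\ge1$, then $r=(1,1)$ and $\Pi_1=1-\theta+\theta(7/8)^p<1$, which is impossible. Therefore $R_1=r_1^p$ and

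$$r_1=\varphi(r_1),\qquad\varphi(u)=\Big(\alpha|u-\tfrac12|^p+\beta\big(\tfrac{1-u}2\big)^p\Big)^{1/p}.$$

The function $\varphi$ is convex, with $\varphi(3/4)=3/4$ and $\varphi(1)=7/8$. So $3/4$ is its only fixed point in $[0,1]$, and $\varphi'(3/4)\le1/2$. The unique zero of $F^0$ has $r=(3/4,7/8)$.

For $3/4\le r_1<1$, we have

$$\frac{\partial F^0_1}{\partial R_1}=\theta\Big(\alpha\big(1-\tfrac1{2r_1}\big)^{p-1}-1\Big)\ge\theta\big(3(7/12)^p-1\big)\ge\frac\theta{48}.\tag{16}$$

At the zero, $\partial F_2^0/\partial R_2=-\theta s$, so the Jacobian has positive trace. Its determinant is $-\theta s$ times the derivative of $F_1^0$ with respect to $R_1$ along the curve $F_2^0=0$. On that curve, $F_1^0=\theta(\varphi(r_1)^p-r_1^p)$, whose derivative at the zero is negative. The determinant is thus positive, and both eigenvalues have positive real parts.

By Step 2, for large $A$ the field $F$ also has a unique zero $R^*$, close to that of $F^0$, and it is a source within the plane. The equilibrium is therefore unique. Its weights are close to $1/4$ and $1/8$. Its residuals on the non-null examples are $r_1$, $r_2$, $r_1\pm\frac12$, $r_1\pm1$ and $r_2\pm1$, all nonzero.

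The four-dimensional Jacobian commutes with the two exchanges. It thus preserves the orthogonal complement of the plane, where its eigenvalues are at most $-1/2$ by Step 2. Lemma 3 applies with $E_+$ equal to the plane. Hence $\Omega\ne\{R^*\}$ almost surely.

**Step 4: a large cycle.** Take a point of $\Omega\setminus\{R^*\}$. Its forward orbit stays away from the source. By the Poincaré–Bendixson theorem, $\Omega$ contains a periodic orbit. This orbit encloses a zero of $F$, so it meets the line $R_2=R_2^*$ on both sides of $R^*$. At a left intersection, the Lasso weight of the first feature is $1-r_1>1/5$. By Lemma 1, $w_t^{(1)}>1/5$ infinitely often.

We claim that the orbit also contains a point with $R_1>1$. There is an absolute constant $K_0$ with the following property for large $A$: on $[1/2,1]^2$, $F_1$ is $K_0\theta$-Lipschitz in $R_2$, and $F_2$ is $K_0\theta s$-Lipschitz in each variable. Fix $s$ with $200K_0\sqrt s<1$. The triangle

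$$R_1^*<R_1\le1,\qquad|R_2-R_2^*|\le\sqrt s\,(R_1-R_1^*)$$

lies in that square. On the triangle, (16) gives, for large $A$,

$$F_1\ge\theta\big(\tfrac1{50}-K_0\sqrt s\big)(R_1-R_1^*)\ge\tfrac\theta{100}(R_1-R_1^*),$$

$$|F_2|\le2K_0\theta s\,(R_1-R_1^*)<\sqrt s\,F_1.$$

An orbit in the triangle therefore stays there until it crosses $R_1=1$ with positive speed. A right intersection lies in the triangle or already has $R_1>1$. This proves the claim.

**Step 5: exact zeros.** Take times along which $R_t$ tends to a point of $\Omega$ with $R_1>1$. Since $\gamma_t=o(\eta_t)$, the same limit holds throughout the windows starting at those times. By Lemma 1, both weights of node 1 tend to zero throughout these windows.

Suppose that $w_t^{(1)}>0$ for all large $t$. Summing (1) over such a window and using (12), we find that this weight changes by $\frac m{2Z}(1-R_1^{1/p})+o(1)$. This does not tend to zero, a contradiction. So $w_t^{(1)}\le0$ infinitely often.

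The steps of $w_t$ are eventually at most $B\eta_t$ for a deterministic constant $B$. With Step 4, it follows that infinitely often $|w_t^{(1)}|\le B\eta_t$ and $R_{t-1}\in\mathcal B$. In $\mathcal B$ the penalty is bounded away from zero. From such a state with $t$ large, a fixed number of consecutive null examples sets the weight exactly to zero. Such a run has a fixed positive conditional probability. By the conditional Borel–Cantelli lemma, $w_t^{(1)}=0$ infinitely often. ∎

### Proof of Theorem 3

A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ on the nodes of a circuit that may contain cycles. The gates impose the following conditions.

- A NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even when each node is an output of exactly one gate and an input of exactly one gate [7, Corollary 2.3].

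**Parameters.** Choose a rational $\theta\in(0,1]$ and an integer $K\ge1$ with

$$C^{-p}-1+\theta\ge\theta/K,\qquad C^p-1+\theta\le K\theta.\tag{17}$$

For (a), take $K=2$, $\theta$ small and $C=\sqrt{1+\theta/2}$. For (b) and (c), take $\theta=1$ and $K=\lceil C^2\rceil$. Put $z_0=1/(64K^2)$. A *weak wire* has gain $8K$, and a *strong wire* has gain $B=2K/z_0^2$.

**The network.** Start with the nodes of the circuit. Join each input of a NOT or NOR gate to its output by a weak wire. For a PURIFY gate with input $u$ and outputs $v,v'$, add two nodes $a,a'$. Then add a strong wire $u\to a'$ and weak wires $u\to a$, $a\to v$ and $a'\to v'$.

Write $z_j=1-r_j$, let $B_{kj}$ be the gain of the wire $k\to j$, and set

$$\Pi_j(r)=(1-\theta)r_j^p+\theta I_j,\qquad I_j=\sum_{k\to j}B_{kj}z_k^p.$$

This has the form (7), with offset 1 on the wires. Each node has one or two incoming wires and one or two outgoing wires, so the network has load $m=1+4\theta B$. Take $A=\lceil400Km^3/\theta\rceil$. The error in (10) is then at most $\theta/(8K)$. In case (a), Lemma 2 gives $\lambda^2\kappa<1+\varepsilon$ once $\theta$ is small enough.

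**Decoding.** At a $C$-equilibrium, $\hat\sigma/C\le\rho\le C\hat\sigma$. By (8) and (10),

$$C^{-p}r_j^p\le\Pi_j+\frac\theta{8K},\qquad\text{and}\qquad z_j>0\ \Longrightarrow\ \Pi_j\le C^pr_j^p+\frac\theta{8K}.$$

By (17), the first inequality gives $r_j^p\le KI_j+1/8$. The second gives $I_j<2K$ whenever $z_j>0$. Since $p\le2$,

$$I_j\le\frac1{8K}\ \Longrightarrow\ z_j\ge\frac12,\qquad\qquad I_j\ge2K\ \Longrightarrow\ z_j=0.\tag{18}$$

Assign 0 to a node if $z_j=0$, assign 1 if $z_j\ge1/2$, and assign $\bot$ otherwise. If all wires into $j$ come from nodes with value 0, then $I_j=0$ and $j$ has value 1. If one comes from a node with value 1, then $I_j\ge8K/4$ and $j$ has value 0. Thus the NOT and NOR gates are satisfied, and PURIFY copies an input in $\{0,1\}$.

Now consider any input $u$ of a PURIFY gate. If $z_u\le z_0$, then $I_a\le8Kz_0=1/(8K)$, so $a$ has value 1 and $v$ has value 0. If $z_u>z_0$, then $I_{a'}\ge Bz_0^2=2K$, so $a'$ has value 0 and $v'$ has value 1. All gates are therefore satisfied.

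**Size.** Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Let $Z$ be the least perfect $p_1$-th power exceeding $m$ times the number of nodes. Then $\lambda$ is rational. The dimension $d$ does not depend on $C$, and all numbers have bit length polynomial in $d$ and $\log C$. This proves the hardness claims, including (c).

In (a) and (b), the entries are bounded, $Z=O(d)$, and all masses are multiples of a fixed rational. Repeating examples gives a uniform distribution on a list of length $O(d)$.

Finally, these instances have solutions of polynomial length. Each node is the source of an example with residual $r_k+1\ge1$, so the entries of $\sigma$ are at least $2^{-\mathrm{poly}(d)}$ on the range of $W$. By (11), rounding the penalty of an exact equilibrium to polynomially many bits gives a rational $C$-equilibrium. ∎
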